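# Uniform Convergence of Orbit Embedding Features via Local Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raj, Kumar, Mroueh, Fletcher and Schölkopf showed that random Fourier features, pooled over randomly sampled group elements, approximate a local group invariant kernel uniformly on a compact set. We give a short proof that needs no nets, gradient estimates or U-statistics. The approximate kernel is an average of plane waves, so it stays close to its own local average. Jensen's inequality then reduces the uniform bound to one use of the bounded differences inequality at a fixed point. We recover the original accuracy, sample sizes and failure probability, with explicit constants.

## 1 Introduction

Random features let a linear model stand in for a kernel machine. A uniform approximation bound justifies this substitution on all inputs at once, including those not seen in training. For problems with symmetries, Raj et al. [1] average a Gaussian kernel over a distribution on a group and approximate the result with $s$ random templates and $r$ random group elements. Their main theorem [1, Theorem 3.1] says that on a compact subset of $\mathbb R^d$ the uniform error is at most $\varepsilon+1/r$ once $r$ and $s$ are of order $d/\varepsilon^2$ times a logarithm.

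The proof in [1] splits the error into a template term, a U-statistic in the group elements, and a diagonal correction. Each of the first two is treated by the method of Rahimi and Recht [2], with its own concentration inequality, union bound over a net, and estimate of a random Lipschitz constant. We know of no other published proof.

We start from the fact that the approximate kernel, as a function of the *pair* $(x,y)\in\mathbb R^{2d}$, is an average of plane waves. The group changes the directions of their frequencies but not their lengths. Averaging a plane wave over a small neighborhood multiplies it by a number close to one, so the error may be replaced by its local average. All local averages of a nonnegative function are bounded by a fixed multiple of a single global average, and this removes the supremum.

**Contributions:** We turn this observation into a tail bound for every compact set (Theorem 3.1), treating templates and group elements together. Besides the inequalities of Jensen and Markov, the only tool is the bounded differences inequality, which [1] also uses. The theorem of [1] follows in its original form (Theorem 3.2). The averaging device comes from the PAC-Bayesian literature and is credited in Section 4. The risk bound of [1] is logically independent of uniform convergence, and we do not revisit it.

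## 2 Formulation

Let $X\subset\mathbb R^d$ be compact with diameter $D>0$. A group $G$ acts measurably on $\mathbb R^d$ by orthogonal matrices; this is the linear unitary action assumed in the proof in [1]. Let $q$ be a probability distribution on $G$.

### 2.1 The kernel and its features

The base kernel is
$$k(x,y)=e^{-\|x-y\|^2/(2\sigma^2)}=\mathbb E_{\omega\sim p}\,e^{-i\langle\omega,x-y\rangle},\qquad p=N(0,\sigma^{-2}I),$$
so that $\mathbb E\|\omega\|^2=d/\sigma^2$. The local invariant kernel is $k_{q,G}(x,y)=\mathbb E\,k(gx,g'y)$, with $g,g'\sim q$ independent. Given independent samples $\omega_1,\dots,\omega_s\sim p$ and $g_1,\dots,g_r\sim q$, the feature map of [1] is
$$\psi_{RF}(x)=\frac1{r\sqrt s}\Big[\sum_{j=1}^r e^{-i\langle\omega_l,\,g_jx\rangle}\Big]_{l=1}^s\in\mathbb C^s .$$
For $z=(x,y)\in\mathbb R^{2d}$, put
$$K(z):=\langle\psi_{RF}(x),\psi_{RF}(y)\rangle=\frac1{sr^2}\sum_{l=1}^s\sum_{j,m=1}^r e^{-i\langle\omega_l,\;g_jx-g_my\rangle}.\tag{1}$$
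Each summand is a plane wave $e_w(z):=e^{i\langle w,z\rangle}$, with
$$w=(-g_j^\top\omega_l,\;g_m^\top\omega_l),\qquad \|w\|^2=2\|\omega_l\|^2.\tag{2}$$

A summand with $j\ne m$ has expectation $k_{q,G}(z)\in[0,1]$. The others make up a fraction $1/r$ of the terms and have expectation $\mathbb E\,k(gx,gy)\in[0,1]$. Hence $|\mathbb EK-k_{q,G}|\le 1/r$. Writing $F:=K-\mathbb EK$, we obtain
$$\Delta:=\sup_{X\times X}|K-k_{q,G}|\;\le\;\frac1r+\sup_{X\times X}|F|.\tag{3}$$

### 2.2 Local averaging

Let $\mathbb B(x,\delta)\subset\mathbb R^d$ be the closed ball of radius $\delta>0$ about $x$. For a function $f$ on $\mathbb R^{2d}$, define
$$\mathcal Sf(z):=\mathbb E_h\,f(z+h),\qquad h\text{ uniform on }\mathbb B(0,\delta)\times\mathbb B(0,\delta).$$

**Lemma 2.1.**

*(a) For every $w\in\mathbb R^{2d}$, we have $|e_w-\mathcal Se_w|\le\delta^2\|w\|^2/(2d)$ everywhere.*

*(b) There is a probability measure $\pi$ on $\mathbb R^{2d}$, depending only on $X$ and $\delta$, such that every measurable $f\ge0$ satisfies*
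$$\sup_{X\times X}\mathcal Sf\le(1+D/\delta)^{2d}\int f\,d\pi .$$

The proof is in the Appendix.

## 3 Theory

We first state a tail bound in which the averaging radius is free. We then specialize it to the sample sizes of [1].

### 3.1 A Tail Bound

**Theorem 3.1.** *Let $n=\min(r,s)$. For every compact $X$ and all $\varepsilon,\delta>0$,*
$$\Pr\Big[\Delta>\varepsilon+\frac1r\Big]\le\frac{4\delta^2}{\varepsilon\sigma^2}+4\Big(1+\frac D\delta\Big)^{2d}e^{-n\varepsilon^2/80}.$$

The proof is in the Appendix. With a net of radius $\delta$, the argument of [1] reaches a bound of the same shape whose first term is $64(d+1)\delta^2/(\varepsilon^2\sigma^2)$. Averaging reduces this term by a factor of order $d/\varepsilon$.

### 3.2 Uniform Convergence

In [1] the group elements are introduced as maps from $X$ to $X$, and the base kernel, defined on $X\times X$, is evaluated along orbits. We record this convention as (i) below. It can be dropped unless $X$ is very small compared with the bandwidth, and in that case the statement can fail without it (Remark 1).

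**Theorem 3.2** (Theorem 3.1 of [1], with $C_1=C_2=480$). *Let $\varepsilon>0$ and $\delta_1,\delta_2\in(0,1)$, and suppose that*
$$r\ge480\,\frac d{\varepsilon^2}\log\frac D{\delta_1},\qquad s\ge480\,\frac d{\varepsilon^2}\log\frac D{\delta_2}.$$
*If either (i) $G$ maps $X$ into itself, or (ii) $D\ge\varepsilon\sigma/(2\sqrt d)$, then*
$$\sup_{x,y\in X}\big|\langle\psi_{RF}(x),\psi_{RF}(y)\rangle-k_{q,G}(x,y)\big|\le\varepsilon+\frac1r$$
*with probability at least $1-\beta$, where*
$$\beta=\Big(\frac{64(d+1)}{\varepsilon^2\sigma^2}\Big)^{\frac d{d+1}}(\delta_1+\delta_2)^{\frac{2d}{d+1}}.$$
*For an arbitrary compact $X$, the same holds with $\beta$ replaced by $\max\{\beta,\,(4(\delta_1+\delta_2)/D)^{2d}\}$.*

The proof is in the Appendix.

**Remarks:**

**(1) Some hypothesis such as (i) or (ii) is necessary**, whatever the constants $C_1,C_2$. Take $d=1$, $G=\{\pm1\}$, $q$ uniform, $X=[\sigma,\sigma+1]$ and $\varepsilon=\delta_1=\delta_2=0.1$. The sample size conditions do not involve $\sigma$, so fix admissible $r\ge10$ and $s$. With probability $2^{-r}$ every $g_j$ equals $1$. Then $K(\sigma,\sigma)=1$, whereas $k_{q,G}(\sigma,\sigma)=(1+e^{-2})/2<0.6$. The failure probability is therefore at least $2^{-r}$, although $\beta\to0$ as $\sigma\to\infty$. In this regime the net radius $\eta$ chosen in [1] exceeds $2D$, and the covering count $(2D/\eta)^d$ used there falls below one.

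**(2) Real features.** The theorem in [1] is stated for the complex map $\psi_{RF}$. Its proof there replaces $e^{-i\langle\omega_l,\cdot\rangle}$ by $\sqrt2\cos(\langle\omega_l,\cdot\rangle+b_l)$, with independent uniform phases $b_l$. For these features, Theorem 3.1 holds with $\varepsilon/2$ on the right-hand side. Case (ii) and the last sentence of Theorem 3.2 hold with $1920$ in place of $480$. The Appendix verifies both claims. Case (i) is false for these features: for $X=[-1,1]$ and trivial $G$, the value $K(0,0)=\frac2s\sum_l\cos^2b_l$ fluctuates independently of $\sigma$, while again $\beta\to0$.

## 4 Related Work

**Random Features and Invariance.** Group averaged kernels were studied by Haasdonk et al. [3]. Mroueh et al. [4] approximated such a kernel on a finite data set by sampling templates and group elements. For ordinary Fourier features, the net argument of [2] was sharpened by Sutherland and Schneider [5], and net-based bounds remain in use [6, 7]. Sriperumbudur and Szabó [8] obtained the optimal rate through symmetrization and Dudley's entropy integral. Their result has no group sampling. Here the group samples enter quadratically and would require a further argument, such as symmetrization for nonlinear statistics [9]. It is also noted in [8] that the Lipschitz estimate of [2] treats a random maximizer as a fixed point. That step appears twice in [1] and has no counterpart in our proof.

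**Averaging in Place of Covering.** Bounding a random trigonometric sum by integrating its exponential moment over the domain goes back to Salem and Zygmund [10]. Replacing a point by a small distribution around it is the PAC-Bayesian method of Catoni and coauthors [11], also used by Oliveira [12]. The closest argument to ours is Zhivotovskiy's proof of the sample covariance bound [13, Proposition 2], which uses the same products of balls as Lemma 2.1(b). There the process is bilinear, so averaging reproduces it exactly. Here (2) and Lemma 2.1(a) show that averaging nearly reproduces it, whichever group elements are drawn. The diagonal term $1/r$ and the use of bounded differences in the $g_j$ are already in [1].

## 5 Concluding Remarks

Uniform convergence of orbit embedding features follows from concentration at a single point and the behavior of plane waves under averaging. We used the Gaussian kernel only through $0\le k\le1$ and the value of $\mathbb E\|\omega\|^2$. Both theorems therefore hold for any nonnegative normalized shift-invariant kernel with $0<\mathbb E\|\omega\|^2<\infty$, on setting $\sigma^2=d/\mathbb E\|\omega\|^2$. As in [1], the sample sizes at fixed confidence contain a factor $\log(1/\varepsilon)$, which chaining removes when there is no group [8].

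## Appendix

**Proof of Lemma 2.1.** (a) By symmetry, $h$ and $-h$ have the same law, and the coordinates of $h$ are uncorrelated with a common variance, which is at most $\delta^2/d$. Thus $\mathcal Se_w=e_w\cdot\mathbb E_h\cos\langle w,h\rangle$, and
$$0\le1-\mathbb E_h\cos\langle w,h\rangle\le\tfrac12\,\mathbb E_h\langle w,h\rangle^2\le\frac{\delta^2\|w\|^2}{2d}.$$

(b) Fix $x_0\in X$ and let $\pi$ be uniform on $\mathbb B(x_0,D+\delta)\times\mathbb B(x_0,D+\delta)$. For all $x,y\in X$, this set contains $\mathbb B(x,\delta)\times\mathbb B(y,\delta)$ and has $(1+D/\delta)^{2d}$ times its volume. ∎

**Proof of Theorem 3.1.** We use the following standard inequality in its exponential moment form.

**Bounded differences** [14]. If $Y$ is a real function of independent random variables, and changing the $i$-th variable changes $Y$ by at most $c_i$, then $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le\exp\big(\lambda^2\sum_ic_i^2/8\big)$ for all real $\lambda$.

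By (3) and the inequality $|\mathcal SF|\le\mathcal S|F|$,
$$\Delta-\frac1r\le\underbrace{\sup_{X\times X}|F-\mathcal SF|}_{A}+\underbrace{\sup_{X\times X}\mathcal S|F|}_{B}.$$

**Bounding A.** By (1), (2) and Lemma 2.1(a), at every point
$$|K-\mathcal SK|\le R:=\frac{\delta^2}{ds}\sum_{l=1}^s\|\omega_l\|^2,\qquad\text{and}\qquad\mathbb ER=\frac{\delta^2}{\sigma^2}.$$
Since $\mathcal S$ commutes with $\mathbb E$, this gives $A\le R+\mathbb ER$. By Markov's inequality,
$$\Pr[A>\varepsilon/2]\le\frac{4\delta^2}{\varepsilon\sigma^2}.\tag{4}$$

**Bounding B.** Fix $z\in\mathbb R^{2d}$ and $\lambda>0$. The summands in (1) have modulus one. Each $\omega_l$ occurs in a fraction $1/s$ of them, and each $g_j$ in a fraction at most $2/r$. So $K(z)$ has bounded differences $2/s$ and $4/r$ in these $s+r$ independent variables, and $\sum_ic_i^2=4/s+16/r\le20/n$. Since $|F|\le\sqrt2\max_{u\in\{\pm1,\pm i\}}\operatorname{Re}(uF)$,
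$$\mathbb E\,e^{\lambda|F(z)|}\le\sum_{u\in\{\pm1,\pm i\}}\mathbb E\,e^{\sqrt2\lambda\operatorname{Re}(uF(z))}\le4e^{5\lambda^2/n}.\tag{5}$$
Jensen's inequality and Lemma 2.1(b) give
$$e^{\lambda B}\le\sup_{X\times X}\mathcal S\,e^{\lambda|F|}\le\Big(1+\frac D\delta\Big)^{2d}\int e^{\lambda|F|}\,d\pi .$$
Take expectations and apply (5) under the integral. Markov's inequality with $\lambda=n\varepsilon/20$ then yields
$$\Pr[B>\varepsilon/2]\le4\Big(1+\frac D\delta\Big)^{2d}e^{5\lambda^2/n-\lambda\varepsilon/2}=4\Big(1+\frac D\delta\Big)^{2d}e^{-n\varepsilon^2/80}.\tag{6}$$
Adding (4) and (6) proves the theorem. ∎

**Proof of Theorem 3.2.** Write $P=\Pr[\Delta>\varepsilon+1/r]$ and
$$\delta=\delta_1+\delta_2,\qquad t=\frac D\delta,\qquad a=\frac{64(d+1)\delta^2}{\varepsilon^2\sigma^2},\qquad\theta=\frac d{d+1}\ge\frac12,$$
so that $\beta=a^\theta$. We may assume $a<1$, and hence $a\le\beta$. Since $\Delta\le2$, we may also assume $\varepsilon\le2$.

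The hypotheses give $n\varepsilon^2/80\ge6d\log t$. For $t\ge4$ we have $4(1+t)^{2d}\le(2+2t)^{2d}\le t^{4d}$. Theorem 3.1 therefore implies
$$P\le\frac a{16}+t^{-2d}\qquad\text{if }t\ge4.\tag{7}$$
This proves the last sentence of the theorem, which is vacuous for $t<4$.

Under (i) or (ii) we also have
$$P\le\frac{4dD^2}{\varepsilon^2\sigma^2}\le\frac{at^2}{16}.\tag{8}$$
Under (ii) this is trivial, because the middle term is at least one. Under (i), $\|g_jx-g_my\|\le D$ for $x,y\in X$, so (1) gives $|K-1|\le Q:=\frac Ds\sum_l\|\omega_l\|$ on $X\times X$. Then $|F|\le Q+\mathbb EQ$ there, and $\mathbb E(Q+\mathbb EQ)^2\le4\,\mathbb EQ^2\le4dD^2/\sigma^2$. Now (3) and Markov's inequality give (8).

If $t<4$, then (8) gives $P\le a\le\beta$. If $t\ge4$, combine (7) and (8) using $\min(u,v)\le u^\theta v^{1-\theta}$. The powers of $t$ cancel:
$$P\le\frac a{16}+\Big(\frac{at^2}{16}\Big)^{\theta}\big(t^{-2d}\big)^{1-\theta}=\frac a{16}+\Big(\frac a{16}\Big)^\theta\le\Big(\frac1{16}+\frac14\Big)\beta\le\beta.\qquad∎$$

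**Verification of Remark 2.** For the real features, $K/2$ is the average over $l,j,m$ of
$$\cos(\langle\omega_l,g_jx\rangle+b_l)\,\cos(\langle\omega_l,g_my\rangle+b_l).$$
The mean of this product over $b_l$ is $\frac12\cos\langle\omega_l,g_jx-g_my\rangle$, so $\mathbb EK$ and (3) are unchanged. The product is also an average of four plane waves with unimodular coefficients and $\|w\|^2=2\|\omega_l\|^2$. Treating $(\omega_l,b_l)$ as one variable, the bounds on $A$ and $B$ thus apply verbatim to $K/2$. This gives Theorem 3.1 with $\varepsilon/2$ on the right.

Now $\Delta\le3$, so we may assume $\varepsilon\le3$. With the constant $1920$, inequality (7) holds with $3a/16$ in place of $a/16$, which gives the last sentence of Theorem 3.2. Under (ii), inequality (8) is still trivial, and the final step goes through because $\frac3{16}+\frac14<1$. ∎
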